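# Semi-Asymmetric Lower Bounds: Race-Free, Low-Depth Triangle Counting Needs NVRAM Writes or Nearly Cubic Work

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parallel Semi-Asymmetric Model (PSAM) of Dhulipala et al. keeps a graph with $n$ vertices and $m$ edges in non-volatile memory (NVRAM), where writes are expensive, and provides $O(n)$ words of DRAM. Many graph problems have efficient parallel algorithms in this model that never write to NVRAM. We prove that giving up these writes can cost a polynomial factor in work, even when the output is a single number.

Every race-free PSAM algorithm that counts triangles exactly, in $n^{o(1)}$ depth and with $n^{1+o(1)}$ NVRAM writes, needs $n^{3-o(1)}$ work on dense graphs. For maximum degree $\Delta=n^{\Omega(1)}$ it needs $m\Delta/n^{o(1)}$ work, which matches list intersection. These bounds use no complexity assumption, and they allow randomization and arbitrary local computation. Dropping either the depth limit or the write limit permits truly subcubic work, provided that a write costs $n^{o(1)}$.

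The bounds remain valid if threads may return values to their parents for free, as long as those values do not steer later accesses or forks. Without this extension, we also prove a bound of $m\Delta^{k-2}/\mathrm{polylog}\,n$ for race-free $k$-clique counting. It holds for fixed $k$, polylogarithmic depth, $n\,\mathrm{polylog}\,n$ NVRAM writes, and $\Delta$ above a suitable power of $\log n$.

## 1 Introduction

Non-volatile memory lets one machine hold a graph much larger than its DRAM, but writing to this memory costs more than reading it. Dhulipala, McGuffey, Kang, Gu, Blelloch, Gibbons, and Shun [10] responded with a strict discipline: leave the graph untouched in NVRAM, and keep the mutable state in DRAM of size proportional to the number of vertices. They formalized this setting as the PSAM. Their system, Sage, solves 18 graph problems without writing to NVRAM, in most cases with polylogarithmic depth.

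These results leave open what the discipline costs. The obstruction identified in [10] is output size: a problem such as $k$-truss has one answer per edge, and the answers must be stored. That argument says nothing about problems whose answers fit in DRAM.

Triangle counting is a natural test. Sage solves it with $O(m^{3/2})$ work, which is $O(n^3)$ on dense graphs, using a *filter* with one extra DRAM bit per edge. Its authors ask which filter-based algorithms can manage with $O(n)$ words. For triangle counting, the filter is easy to remove at the same work (Section 5). Fast matrix multiplication does polynomially less work, also in polylogarithmic depth, but writes many intermediate values. We therefore ask:

> *Can a low-depth graph algorithm always avoid NVRAM writes, at little cost in work, when its output is small?*

For race-free algorithms we show that the answer is no. Among truly subcubic work, subpolynomial depth, and freedom from NVRAM writes, a triangle counting algorithm can achieve any two but not all three (Table 1). The lower bound does not require the algorithm to enumerate triangles or to be "combinatorial". To our knowledge, it is the first polynomially superlinear work bound in the PSAM for a graph problem with a short output.

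| NVRAM writes | Depth | Work | Source |
|---|---|---|---|
| none | $O(\log^2 n)$ | $O(n^3)$ | Section 5 |
| none | sequential | $O(n^{2.91})$ | Section 5 |
| $O(n^{2.81})$ | $O(\omega\log^2 n)$ | $O(\omega n^{2.81})$ | Section 5 |
| at most $n^{1+o(1)}$ | $n^{o(1)}$ | **at least** $n^{3-o(1)}$ | Corollary 4.3 |

*Table 1: Race-free exact triangle counting on dense graphs with $O(n)$ words of DRAM. An NVRAM write costs $\omega$. The upper bounds use standard techniques.*

The contributions of this paper are as follows.

**(1)** A tradeoff $WVD^5\ge m^2/n^{o(1)}$ for counting triangles. Here $W\ge m$ bounds the work, $D$ bounds the depth and the word length, and $V\ge n$ bounds the number of *versions* written to memory. Consecutive commuting updates to a word form one version. The tradeoff permits races, and it permits free return values that do not steer control.

**(2)** For race-free algorithms with $O(n)$ words of DRAM, $n^{o(1)}$ depth, and $n^{1+o(1)}$ NVRAM writes, a bound of $m\Delta/n^{o(1)}$ on graphs with $m=\Theta(n\Delta)$ and $\Delta=n^{\Omega(1)}$. This is tight up to $n^{o(1)}$.

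**(3)** For race-free algorithms without free return values, a bound for $k$-cliques that is tight up to polylogarithmic factors. It assumes $O(n)$ words of DRAM, polylogarithmic depth, $n\,\mathrm{polylog}\,n$ NVRAM writes, and degree above a suitable power of $\log n$.

The first result builds on Nechiporuk's counting method for formulas [16]. The new difficulty is that threads share memory and choose their addresses from the data they have read.

## 2 Preliminaries

**Graph Notation.** Graphs are simple and undirected, with $m=\Omega(n)$ and maximum degree $\Delta$. They are stored in compressed sparse row format with sorted adjacency lists. A word has $w=O(\log n)$ bits, with $w\ge\log n$. Logarithms are to base 2.

**Hard Instances.** Fix $k\ge3$ and $g,d\ge1$. Take $g$ *blocks*, each with $k$ *parts* of $d$ *base vertices*. There is a Boolean variable $x_{uv}$ for each pair of base vertices in different parts of one block. Its *type* is the pair of part indices. A *tuple* consists of one base vertex from each part of a block.

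The graph $G(x)$ contains each base vertex $u$, and a twin $u^j$ for each part $j$ of its block that does not contain $u$. Let $u$ be in part $i$ and $v$ in part $j$ of the same block.

- If $x_{uv}=1$, we add the edges $\{u,v\}$ and $\{u^j,v^i\}$.
- If $x_{uv}=0$, we add the edges $\{u,v^i\}$ and $\{u^j,v\}$.

Let $\mathcal G_k(g,d)$ be the family of these graphs. Each has
$$n=k^2gd,\qquad m=k(k-1)gd^2,\qquad \Delta=(k-1)d.$$
The neighbors of a twin are pairwise non-adjacent, so no twin lies in a triangle. The $k$-cliques are therefore the tuples whose variables all equal 1. Let $f(x)$ be the parity of their number. Our lower bounds hold even for computing $f$.

Number each base vertex consecutively with its twins. Then the list offsets do not depend on $x$, and each list entry depends on one variable. An instruction that reads the entry is said to *read that variable*.

**Dense Sets.** The *density* of $P\subseteq\{0,1\}^N$ is $\mu(P)=|P|/2^N$. A *subcube* fixes some coordinates and leaves the others free. A nonempty subset $P$ of a subcube is *$\rho$-flat* in it if every assignment to at most $\rho$ free coordinates agrees with at least a $2^{-\rho-1}$ fraction of $P$. The next two lemmas are proved in Appendix A.

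**Lemma 2.1.** *Fix $\rho\ge1$, and let $c_\rho=1+\rho2^{2\rho+1}$.*

*(a) Every nonempty $S\subseteq\{0,1\}^N$ can be partitioned into pieces $S\cap U$, each $\rho$-flat in its subcube $U$, so that the piece $P(y)$ containing a uniform $y\in S$ satisfies*
$$\mathbb E\log\frac1{\mu(P(y))}\le c_\rho\log\frac1{\mu(S)}.$$

*(b) Every $\rho$-flat set $P$ has $O_\rho(\log (N+1))$ members such that, for any $y\in P$ and any set of at most $\rho$ coordinates, one of these members agrees with $y$ on those coordinates.*

**Lemma 2.2.** *Let $\ell\ge48$ and $1\le s\le\ell/4$. Let $y$ consist of matrices $A_i\in\mathbb F_2^{\ell\times s}$ and $C_i\in\mathbb F_2^{s\times\ell}$, and let $z$ consist of matrices $B_i\in\mathbb F_2^{\ell\times\ell}$, for $1\le i\le g$. For arbitrary $f_1,f_2$, put*
$$F(y,z)=\sum_i\langle B_i,A_iC_i\rangle+f_1(y)+f_2(z)\pmod 2.$$
*If $P$ is a fixed set of $y$'s with $\mu(P)\ge2^{-gs\ell/8}$, then for uniform $z$,*
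$$\Pr_z\Big[\big|\mathbb E_{y\in P}(-1)^{F(y,z)}\big|>1/8\Big]\le2^{-g\ell^2/64}.$$

We also use the discrepancy bound for the generalized inner product.

**Lemma 2.3** (Babai, Nisan, and Szegedy [3]). *Let $y\in\{0,1\}^{K\times r}$ be uniform, and let $\mathrm{GIP}(y)=\sum_i\prod_t y_{it}\bmod 2$. If each $h_t$ takes values in $[-1,1]$ and does not depend on column $t$, then*
$$\Big|\mathbb E\,(-1)^{\mathrm{GIP}(y)}\prod_{t=1}^r h_t(y)\Big|\le(1-2^{1-r})^{K/2^r}\le2^{-K/4^r}.$$

## 3 The Parallel Semi-Asymmetric Model

### 3.1 Model Definition

The PSAM [10] has a shared *small-memory* (DRAM) of $M=O(n)$ words and a shared *large-memory* (NVRAM) that holds the input. A large-memory write costs $\omega$, and every other instruction costs 1. The *work* is the total cost, and the *depth* is the largest cost of a chain of dependent instructions.

Writable words start at zero. We treat the input as read-only. An algorithm that overwrites it can use a shadow copy and dirty flags instead, at a constant-factor cost.

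**Threads.** A thread has a private *control state*, on which we allow unlimited computation. This state determines the next instruction and its address. An instruction does one of the following.

- It *reads* a word into the control state.
- It *stores* an operand in a word.
- It *accumulates* an operand into a word, and returns nothing. The operation comes from a fixed list of at most $2^w$ commutative and associative operations, such as addition and minimum.
- It *forks* two children. Each inherits the control state and learns which child it is. The parent resumes when both have ended.
- It *ends* the thread.

Stores and accumulates are called *updates*.

**Reduction Registers.** Practical programs also return values through the call stack, for example in a parallel reduce. To cover this, we may give each thread a free one-word *reduction register*, initially zero. After each instruction the thread may replace it by any function of the register and the control state. After a fork, this function may also use the final registers of the two children.

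The register may determine the operand of an update. It affects control states only if it is written to memory and read back. This extension of the PSAM allows arbitrarily nested reductions, such as sums of products of sums.

**Names and Histories.** The first instruction has the empty string as its *name*. The instruction after $u$ in the same thread is $u2$. If $u$ is a fork, its children begin with $u0$ and $u1$.

The *history* of $u$ consists of its prefixes, including $u$. A history is a chain, so in an execution of depth $D$ it has at most $D$ instructions. The control state before $u$ is determined by the name $u$ and by the values read at its proper prefixes.

We analyze the *depth-first execution*, which runs instructions in lexicographic order of their names. This is the usual one-processor schedule. In it, an atomic read-modify-write instruction is simply a read, followed by a store if the word changes.

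**Versions.** Divide the sequence of accesses to a writable word into *runs*. A run is a maximal block of reads, a maximal block of accumulates with the same operation, or a single store. A run of updates is a *version*. For example, adding any number of values to a counter and then reading it creates one version.

**Algorithm Cost.** An algorithm solves a problem on a family of graphs with *cost* $(W,D,V)$ if, on each graph, the following holds with probability at least $2/3$. The depth-first execution has work at most $W$, has depth at most $D$, creates at most $V$ versions in the two memories together, and leaves the correct answer in a designated location. These parameters are upper bounds, and we always take
$$W\ge m,\qquad D\ge w,\qquad V\ge n.$$

### 3.2 Discussion

**Race-Free Algorithms.** Call an algorithm *race-free* if any two logically parallel accesses to the same small-memory word are both reads, or are both accumulates with the same operation. This is a form of internal determinism [6].

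**Lemma 3.1.** *A race-free execution with depth $D$ and $Q$ large-memory writes creates at most $MD+Q$ versions.*

*Proof.* Accesses in consecutive runs of a small-memory word cannot be logically parallel. The first accesses of its runs therefore form a chain, so the word has at most $D$ runs. Each large-memory version contains a write. ∎

Race-freedom is used only in this lemma. Programs with races are covered whenever their versions can be counted. For example, a failed compare-and-swap creates no version.

**Scope.** As in [10], small-memory is one fixed array. Logically parallel tasks do not each receive their own $O(n)$ shared words. Our bounds concern exact counting, not detection or approximation. They give nothing nontrivial for the relaxed PSAM of [10], which has $O(n+m/\log n)$ words.

## 4 Semi-Asymmetric Lower Bounds

We first state the results. Section 4.1 develops a tool for removing shared memory, and Sections 4.2 and 4.3 apply it.

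**Theorem 4.1.** *For every $\epsilon>0$ and all sufficiently large $n=9gd$, an algorithm that counts triangles on $\mathcal G_3(g,d)$ with cost $(W,D,V)$ satisfies*
$$W\,V\,D^5\ \ge\ m^2/n^{\epsilon}.$$
*The algorithm may use reduction registers.*

**Theorem 4.2.** *For every $k\ge3$ there is a $c>0$ with the following property. Let $r=\binom k2$ and $\kappa=2k/(k+1)$. If an algorithm without reduction registers counts $k$-cliques on $\mathcal G_k(g,d)$ with cost $(W,D,V)$, and $VD\le c\,gd^\kappa$, then*
$$W\ \ge\ \frac{c\,gd^k}{D^{r-1}\log n}.$$

**Corollary 4.3.** *Consider race-free algorithms with $O(n)$ words of small-memory that are correct, and meet their bounds, with probability at least $2/3$.*

*(a) Let $d=n^{\Omega(1)}$. Counting triangles on $\mathcal G_3(g,d)$ in depth $n^{o(1)}$ with $n^{1+o(1)}$ large-memory writes takes $m\Delta/n^{o(1)}$ work. For $g=1$ this is $n^{3-o(1)}$.*

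*(b) Fix $0<\eta\le1$. Counting triangles on $\mathcal G_3(1,d)$ in depth $n^{o(1)}$ and work $O(n^{3-\eta})$ takes $n^{1+\eta-o(1)}$ large-memory writes.*

*(c) Without reduction registers, counting $k$-cliques on $\mathcal G_k(g,d)$ in polylogarithmic depth with $n\,\mathrm{polylog}\,n$ large-memory writes takes $m\Delta^{k-2}/\mathrm{polylog}\,n$ work, once $d$ exceeds a sufficiently large power of $\log n$.*

*Proof.* By Lemma 3.1 we may take $V=O(nD)+Q$. Parts (a) and (b) follow from Theorem 4.1 and $\Delta=3m/n$. For (c), we have $VD=n\,\mathrm{polylog}\,n$, whereas $gd^\kappa\ge n\sqrt d/k^2$. Thus Theorem 4.2 applies. In (a) and (c) the resulting bound exceeds $m$, so the convention $W\ge m$ is immaterial. ∎

In both proofs $x$ is uniform. By averaging, we fix the random bits of the algorithm so that it is correct and within its bounds for at least $2/3$ of all $x$. From now on the algorithm is deterministic.

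### 4.1 Replacing Shared Memory by a Transcript

**Transcripts.** Call an execution *short* if all its names have length less than $D$ and it creates at most $V$ versions. Its *transcript* lists every word that is ever updated, together with the runs of that word. For each run it gives:

- its kind (read, store, or the accumulating operation);
- the names of its first and last accesses;
- the content of the word after the run.

There are at most $3V$ runs, so a transcript takes $O(VD)$ bits. It determines the output. Below, $\tau$ always denotes the transcript of a short execution on some input.

**Guided Executions.** The *$\tau$-guided execution* on an arbitrary input $x$ takes writable memory from $\tau$. A read of a writable word at name $u$ returns the content listed for the last run of that word that starts at or before $u$. It returns zero if there is no such run. Updates have no effect.

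An instruction is *faulty* if any of the following holds.

- It updates an unlisted word.
- It accesses a listed word, but its name lies in no listed run of that word with the matching kind.
- Its name has length $D-1$ and it is not an end instruction. We then end the thread instead.

In a guided execution, control depends only on $\tau$, the name, and the variables read in the history.

**Checksums.** The *checksum* of a set of instructions in a guided execution records:

1. whether the set contains a faulty instruction;
2. for each endpoint of each listed run, whether the set contains an access to that word with that name;
3. for each listed version, the combined operand of the set's non-faulty updates in that run, or that there are none.

A checksum takes $O(Vw)$ bits. The checksum of a disjoint union is determined by the checksums of its parts.

A checksum *passes* if there is no fault, every endpoint is present, and every version changes the preceding listed content (initially zero) into its own listed content.

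**Lemma 4.4.** *The execution on $x$ is short and has transcript $\tau$ if and only if the checksum of the whole $\tau$-guided execution on $x$ passes. In that case the two executions coincide.*

*Proof.* If $x$ has transcript $\tau$, every guided read receives its true value. The executions then coincide and the checksum passes.

Conversely, suppose that the checksum passes. We use induction in depth-first order. Assume that the executions agree before a read $u$ of a writable word.

If the word is unlisted, it has never been updated, and both reads return zero. Otherwise $u$ lies in a listed read run. The earlier updates to the word are exactly those in its earlier listed versions. Their operands have been checked, so the true content is the content listed for the preceding run, or zero if there is none. Since $\tau$ comes from an actual execution, this is also the content listed for the read run.

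Hence the executions coincide. Their accesses fall into the listed runs, with the listed kinds and endpoints. Consecutive listed runs cannot be merged, again because $\tau$ comes from an actual execution. The transcript is therefore $\tau$. ∎

### 4.2 Triangle Counting

We fix all variables except a small set $y$ and a larger set $z$. For each $z$, we partition the values of $y$ into pieces on which the output is constant. If the work is small, a typical piece is dense and can be described with far fewer bits than $z$. By Lemma 2.2, the triangle parity is nearly balanced on all such pieces.

The main difficulty is describing a piece. Different values of $y$ cause different parts of $z$ to be read, and a guided execution on an input with a different transcript obeys no work bound. Flatness resolves this. It lets a few actual executions supply every value of $z$ that is needed for the whole piece.

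#### 4.2.1 The Random Restriction

**Parameters.** Put $\delta=\epsilon/3$, and suppose for a contradiction that
$$WVD^5<m^2/n^{3\delta}.\tag{1}$$
Hidden constants in this section depend only on $\delta$. Let $t=\lceil5/\delta\rceil$ and $\rho=t^2$. Choose $c_0$ so that there are fewer than $2^{c_0VD}-1$ transcripts, and set
$$\ell=\Big\lfloor\frac{d}{2Dn^\delta}\Big\rfloor,\qquad s=\Big\lceil\frac{800\,c_\rho c_0VD}{g\ell}\Big\rceil.$$
Since $W\ge m$ and $V\ge n$, inequality (1) gives $d\ge m/n>n^{3\delta}D^5$. Thus $\ell\to\infty$. Using $g\ell\le n\le VD$, we obtain
$$g\ell^2=\Omega\Big(\frac{m}{D^2n^{2\delta}}\Big),\qquad gs\ell=\Theta(VD).\tag{2}$$
Inequality (1) also gives $VD<m/(D^4n^{3\delta})=o(g\ell^2)$. Hence $s\le\ell/4$ for large $n$.

**Live Variables.** In each block, choose uniformly random subsets $I,J,L$ of the three parts, of sizes $s,\ell,\ell$. All choices are independent of each other and of $x$. A variable is *live* if it joins $I$ to $J\cup L$. A fixed variable is live with probability at most
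$$p=s\ell/d^2=O(VD/m).$$

An instruction is *exposed* if its history reads a live variable. A thread is *marked* if it, or a descendant thread, executes an exposed instruction. All instructions of a marked thread are called marked.

Put $Z=200WDp$. An input is *tame* if its execution is short, each history reads at most $\rho$ distinct live variables, and at most $Z$ instructions are marked.

**Lemma 4.5.** *With probability at least $0.65$ over $x$ and the chosen subsets, the input is tame and the output is correct.*

*Proof.* Fix an $x$ on which the algorithm is correct and within its bounds. Its execution is short, and does not depend on the chosen subsets.

The variables read in one history involve at most $2D$ base vertices. The probability that at least $t$ of these are chosen is at most $(2D\ell/d)^t\le n^{-5}$. If fewer are chosen, the history reads at most $\rho$ live variables. Since $W<m^2\le n^4$, this holds for all histories except with probability $1/n$.

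The expected number of exposed instructions is at most $WDp$. A marked instruction that is not exposed belongs to a thread that performs a live read, or to an ancestor of such a thread. The instructions of one thread and all its ancestors form a chain, so there are at most $D$ of them. The expected number of live reads is at most $Wp$.

Thus at most $2WDp$ instructions are marked in expectation, and more than $Z$ are marked with probability at most $0.01$. Finally, $2/3-0.01-1/n\ge0.65$ for large $n$. ∎

Let $y$ denote the $2gs\ell$ live variables. Let $z$ denote the $g\ell^2$ variables that join $J$ to $L$. By averaging, fix the subsets and all other variables so that
$$\Pr_{y,z}[\text{the input is tame and the output is correct}]\ge0.65.\tag{3}$$

The parity $f$ now has the form required by Lemma 2.2. Tuples in $I\times J\times L$ contribute $\sum_i\langle B_i,A_iC_i\rangle$. Tuples whose first vertex is outside $I$ do not depend on $y$. The remaining tuples do not depend on $z$.

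#### 4.2.2 Describing a Flat Piece

Let $S_{z,\tau}$ be the set of $y$ for which $(y,z)$ is tame and has transcript $\tau$.

**Lemma 4.6.** *There is a family $\mathcal P$ of $2^{o(g\ell^2)}$ sets, independent of $z$, with the following property. For every $z$, $\tau$, and subcube $U$, if $S_{z,\tau}\cap U$ is $\rho$-flat in $U$, then it belongs to $\mathcal P$.*

*Proof.* Let $P=S_{z,\tau}\cap U$, and consider the $\tau$-guided executions as $y$ varies and $z$ stays fixed. Neither an unmarked thread nor any of its descendants has a live read in its history. Its reduction register depends only on these threads. Therefore the set of unmarked threads, and everything they compute, is the same for every $y$.

Let $y^1,\dots,y^h\in P$, with $h=O(\log n)$, be the members given by Lemma 2.1(b). We describe $P$ by:

1. the transcript $\tau$ and the subcube $U$;
2. the checksum of all instructions of unmarked threads;
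3. the first name and final reduction register of each unmarked thread that has a marked parent or is the root;
4. the index and value of each variable of $z$ read by a marked instruction in any of the executions on $(y^1,z),\dots,(y^h,z)$.

*Length.* Items 1 and 2 take $O(VD)$ bits by (2). Because the $y^j$ are tame, item 3 has at most $2Z+1$ entries and item 4 has at most $hZ$. Each entry takes $O(D)$ bits. By (1) and (2), the total is
$$O(VD+ZD\log n)=O\Big(\frac{WVD^3\log n}{m}\Big)=O\Big(\frac{m\log n}{D^2n^{3\delta}}\Big)=o(g\ell^2).$$

*Decoding.* We decide whether a given $y\in U$ lies in $P$, without further access to $z$. Run the $\tau$-guided execution. Skip each thread in item 3, together with its descendants, and use its listed register. Answer reads of $z$ from item 4, and reject if a required variable is absent.

If this simulation finishes, it has executed exactly the marked instructions of the guided execution on $(y,z)$. Combining their checksum with item 2 gives the checksum of the whole execution. Accept if this checksum passes, at most $Z$ instructions are marked, and no history reads more than $\rho$ distinct live variables. By Lemma 4.4, a finished simulation accepts exactly when $y\in P$.

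It remains to show that the simulation finishes for every $y\in P$. Let $u$ be a marked instruction of the execution on $(y,z)$. Its history reads at most $\rho$ live variables, so some $y^j$ agrees with $y$ on all of them. Both inputs have transcript $\tau$. Hence $u$ occurs with the same history in the execution on $(y^j,z)$. It is marked there too, since the unmarked threads do not depend on $y$. Any variable of $z$ that $u$ reads is therefore in item 4.

The description thus determines $P$. Let $\mathcal P$ contain all sets that have such a description. ∎

#### 4.2.3 Proof of the Tradeoff

Fix $z$. Partition the values of $y$ into the sets $S_{z,\tau}$ and one further class for inputs that are not tame. There are at most $2^{c_0VD}$ classes, so the class $S(y)$ of a uniform $y$ satisfies
$$\mathbb E\log\frac1{\mu(S(y))}\le c_0VD.$$
Refine each class by Lemma 2.1(a). The piece $P(y)$ containing $y$ satisfies
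$$\mathbb E\log\frac1{\mu(P(y))}\le c_\rho c_0VD\le\frac{gs\ell}{800}.$$
Call a set *dense* if its density is at least $2^{-gs\ell/8}$. By Markov's inequality, $P(y)$ is dense with probability at least $0.99$.

Every piece of a tame class lies in $\mathcal P$, by Lemma 4.6. Apply Lemma 2.2 to each dense member of $\mathcal P$ and take a union bound. Except for a $2^{o(g\ell^2)-g\ell^2/64}=o(1)$ fraction of the values of $z$, neither value of $f(\cdot,z)$ occupies more than $9/16$ of any dense member of $\mathcal P$.

The output is constant on each piece of a tame class, because the transcript determines it. Consequently,
$$\Pr_{y,z}[\text{the input is tame and the output is correct}]\le\tfrac9{16}+0.01+o(1)<0.65.$$
This contradicts (3) and proves Theorem 4.1. ∎

### 4.3 Clique Counting

Without reduction registers, an instruction's contribution to the checksum depends only on its history. We use this to divide the instructions among $r$ players, each of whom is blind to one type of variable. This follows the communication arguments of Håstad and Goldmann [12] and of Razborov and Wigderson [19].

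Suppose that $VD\le c\,gd^\kappa$ and $WD^{r-1}\log n<c\,gd^k$, where $c$ is sufficiently small in terms of $k$.

**Planting Tuples.** Let $\theta=1/(200r^r)$ and $K=\lfloor\theta gd^\kappa\rfloor$. Then $VD\le 2cK/\theta$. In particular, $K$ is large when $c$ is small. Draw $K$ tuples uniformly, independently of each other and of $x$. A draw *covers* its $r$ variables.

Fix $r$ variables of distinct types, and a partition of them into $t$ groups. Suppose that group $i$ has $e_i$ variables and involves $j_i$ part indices. Since $2\le j_i\le k$, we have $(j_i-2)(j_i-k)\le0$. This rearranges to the first inequality in
$$j_i-\kappa\ \ge\ \frac{j_i(j_i-1)}{k+1}\ \ge\ \frac{2e_i}{k+1}.$$
Summing gives $\sum_i(j_i-\kappa)\ge2r/(k+1)=k-\kappa$. The expected number of ways to cover the groups by $t$ distinct draws is therefore at most
$$\prod_{i=1}^t\frac K{gd^{j_i}}\le\Big(\frac K{gd^\kappa}\Big)^td^{\kappa-k}\le\theta^{t-1}\frac K{gd^k}.\tag{4}$$

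A *coincidence* is a tuple, together with an assignment of its variables to draws that cover them, in which at least two draws are used. There are $gd^k$ tuples and at most $r^r$ partitions. By (4), the expected number of coincidences is at most $r^r\theta K=K/200$.

Discard one draw from each coincidence. With probability at least $0.99$, at least $K/2$ draws remain. Call their variables *live*, and denote them by $y$.

No coincidence remains. Hence the remaining draws share no variable, and every other tuple has a variable that is not live. Once the non-live variables are fixed,
$$f=\mathrm{GIP}(y)+\sum_{t=1}^r f_t(y),\tag{5}$$
where $f_t$ does not depend on the live variables of type $t$.

**Flagged Reads.** A read of a live variable is *flagged* if its earlier history reads live variables of all the other $r-1$ types. The unflagged live reads of any history miss at least one type. Otherwise, the first read to complete the set of types would be flagged.

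Fix an $x$ on which the algorithm is correct and within its bounds. There are at most $WD^{r-1}$ ways to choose a read and $r-1$ earlier reads in its history. By (4), the expected number of flagged reads is at most
$$WD^{r-1}\,r^r\frac K{gd^k}\le\frac{c\,r^rK}{\log n}.$$

Call an input *good* if its execution is short and the set $R$ of variables read by flagged reads has size at most $100c\,r^rK/\log n$. By Markov's inequality and averaging, we can fix the draws and the non-live variables so that at least $K/2$ draws remain and
$$\Pr_y[\text{the input is good and the output is correct}]\ge0.64.\tag{6}$$

**Dividing the Instructions.** Given $\tau$, a set $R$, and values for $R$, modify the guided execution so that flagged reads are answered from these values. A flagged read outside $R$ is declared faulty and treats its variable as zero. Extend the checksum by one bit for each variable in $R$, recording whether a flagged read of it occurs.

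Assign each instruction to the first type that is missing from the unflagged live reads in its history. Let $\sigma_t$ be the checksum of the instructions assigned to type $t$. These instructions can be found and simulated without seeing the type-$t$ part of $y$. Thus, for fixed $\tau$, $R$, and listed values, $\sigma_t$ does not depend on that part of $y$.

Label a good input by its transcript, its set $R$, its values on $R$, and $\sigma_1,\dots,\sigma_r$. A label takes $O_k(VD+cK)=O_k(cK)$ bits. For small $c$, there are at most $2^{K/4^{r+1}}$ labels.

Fix a label that occurs. We claim that $y$ has this label exactly when it has the listed values on $R$ and produces the $r$ listed checksums. Necessity is clear. For sufficiency, the combined checksum passes, so every flagged read lies in $R$ and is answered correctly. Lemma 4.4 then identifies the transcript, and the extra bits identify $R$.

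The indicator of a label is therefore a product $\prod_t h_t(y)$ of Boolean functions, where $h_t$ ignores type $t$. The condition on each variable of $R$ is absorbed into a factor for another type. By (5) and Lemma 2.3, this indicator has correlation at most $2^{-2K/4^{r+1}}$ with $(-1)^f$.

The output is constant on each label. Summing over labels, the probability in (6) is at most $1/2+2^{-K/4^{r+1}}<0.64$. This contradiction proves Theorem 4.2. ∎

## 5 Matching Algorithms and Separations

The following algorithms use standard techniques. All are race-free, and none uses reduction registers.

**Low Depth, No Writes.** For every edge in parallel, intersect the adjacency lists of its endpoints. Accumulate the number of common neighbors in one counter, and finally divide by 3.

To intersect lists of lengths $a\le b$, binary search for the median of the first list in the second, and recurse on both sides in parallel. Level $i$ of the recursion costs $O(2^i\log(2+b/2^i))$. The work is thus $O(a\log(2+b/a))=O(\sqrt{ab})$, and the depth is $O(\log^2n)$. By Cauchy–Schwarz,
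$$\sum_{\{u,v\}\in E}\sqrt{\deg(u)\deg(v)}\le\min\{m\Delta,\ \sqrt2\,m^{3/2}\}.$$
This attains the classical $O(m^{3/2})$ bound [8] with $O(1)$ shared words and no filter. It matches Corollary 4.3(a).

For $k$-cliques, try every edge together with every $k-2$ neighbors of one endpoint, and test adjacency by binary search. This takes $O(m\Delta^{k-2}\log n)$ work and $O(\log n)$ depth, which matches Corollary 4.3(c).

**Low Depth, With Writes.** Build the adjacency matrix $A$ in large-memory. Compute $\mathrm{tr}(A^3)/6$ by Strassen's algorithm [22], running the recursive calls in parallel on disjoint memory. The work is $O(\omega n^{\log7})=O(\omega n^{2.81})$, and the depth is $O(\omega\log^2n)$.

**High Depth, No Writes.** Divide $A$ into square submatrices of side $\Theta(\sqrt n)$. Process the $O(n^{3/2})$ triples of submatrices that contribute to $\mathrm{tr}(A^3)$ one at a time. Copy each triple into small-memory by binary search, and apply Strassen's algorithm sequentially in $O(n)$ words. The total work is $O(n^{(3+\log7)/2})=O(n^{2.91})$.

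Together with Corollary 4.3(a), these algorithms prove the following theorem.

**Theorem 5.1.** *Let $\omega=n^{o(1)}$. A race-free algorithm for exact triangle counting with $O(n)$ words of small-memory can have any two of the following properties, but not all three: work $n^{3-\Omega(1)}$, depth $n^{o(1)}$, and no large-memory writes.*

## 6 Related Work

Blelloch et al. [5] and Carson et al. [7] prove write lower bounds for particular computation graphs or classes of algorithms, including the FFT and Strassen's algorithm. Pagh and Silvestri [17] prove tight I/O bounds for enumerating triangles, assuming that each reported triangle has its edges in memory. Our bounds make no assumption about how the count is obtained.

Abrahamson [1] gives time-space tradeoffs for matrix multiplication, using its many outputs. The general sequential tradeoffs of Beame et al. [4] apply to one-bit outputs, but are only slightly superlinear. We obtain a polynomial gap by also restricting depth. Parallel machines with little shared memory and a read-only input were studied by Vishkin and Wigderson [23] and, for sorting, by Adler, Byers, and Karp [2]. Our model additionally combines any number of parallel updates at unit cost each. On the algorithmic side, Morrison Orozco, Sheffield, and Williams [15] count triangles in matrix multiplication time with logarithmic clean space. Their algorithm writes to a large catalytic memory.

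The closest technical precedents concern formulas. Nechiporuk's method [16] gives cubic formula bounds for clique functions [21]. It has been extended to probabilistic formulas and limited nondeterminism by Klauck [13], and to the average case by Komargodski and Raz [14]. A formula reads a fixed variable at each leaf, whereas a thread of depth $D$ can reach exponentially many locations in $D$. Lemma 4.6 handles this adaptivity in the presence of shared memory. Unconditional bounds for clique-like problems are also known for constant-depth circuits [9, 20].

Our two auxiliary lemmas adapt known ideas. Lemma 2.1 is a variant of the dense-set decompositions used in lifting theorems [11]. Lemma 2.2 uses a moment argument familiar from two-source extractors [18].

## 7 Conclusion

For race-free algorithms of subpolynomial depth with $O(n)$ words of DRAM, avoiding NVRAM writes has a polynomial cost. Without those writes, list intersection is essentially optimal for counting triangles on dense graphs. With them, matrix multiplication is polynomially faster.

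Our results do not settle triangle detection, or programs in which free return values steer later reads. They also leave open whether races can be exploited to create many useful versions in a small memory at low depth.

## A Proofs for Dense Sets

### A.1 Proof of Lemma 2.1

**Partitioning.** Start with the whole cube. Whenever a nonempty set $S\cap U$ is not $\rho$-flat in $U$, choose a set $T$ of free coordinates that witnesses this, and split $U$ according to the values on $T$. Each split fixes at least one coordinate, so the process ends.

Define the *deficiency* of $U$ as $\log(|U|/|S\cap U|)$. It is nonnegative, and initially equals $b=\log(1/\mu(S))$. Follow a uniform $y\in S$ through the splits. Conditioned on reaching $U$, a split reduces the expected deficiency by $|T|-H(y_T)$, where $H$ is entropy.

Some assignment to $T$ has probability below $2^{-\rho-1}$. The distribution of $y_T$ therefore has total variation distance at least $2^{-\rho-1}$ from uniform. Pinsker's inequality gives
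$$|T|-H(y_T)\ge2^{-2\rho-1}.$$
Thus $y$ undergoes at most $2^{2\rho+1}b$ splits in expectation, and its expected final deficiency is at most $b$.

The quantity $\log(1/\mu(P(y)))$ is the final deficiency plus the number of fixed coordinates. Its expectation is at most $b+\rho2^{2\rho+1}b$, which proves (a).

**Covering.** There are at most $(2N+1)^\rho$ assignments to at most $\rho$ free coordinates. Each is missed by $h$ independent uniform members of $P$ with probability at most $\exp(-h2^{-\rho-1})$. If $h>2^{\rho+1}\rho\ln(2N+1)$, some choice of members misses none. All members of $P$ agree on the fixed coordinates, which proves (b). ∎

### A.2 Proof of Lemma 2.2

Let $t=\lfloor\ell/(4s)\rfloor$ and $q=2ts$, so that $\ell/4\le q\le\ell/2$.

**Random Products.** Let $X\in\mathbb F_2^{\ell\times q}$ and $Y\in\mathbb F_2^{q\times\ell}$ be independent and uniform. If $Y$ has rank at most $q/2$, then some $q/2$ of its rows span the others. This has probability at most
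$$2^q\big(2^{q/2-\ell}\big)^{q/2}\le2^{q-3q\ell/8}.$$
If $Y$ has larger rank, each row of $X$ lies in its left kernel with probability at most $2^{-q/2}$. Hence
$$\Pr[XY=0]\le2^{q-3q\ell/8}+2^{-q\ell/2}\le2^{-q\ell/4}.$$

**Moments.** Put $\beta(z)=\mathbb E_{y\in P}(-1)^{F(y,z)}$. Expand $\beta(z)^{2t}$ using independent samples $y^1,\dots,y^{2t}\in P$. The terms $f_2(z)$ cancel. Averaging over $z$ removes every term except those with $\sum_jA_i^jC_i^j=0$ for all $i$.

Replacing the samples by uniform ones costs a factor of at most $\mu(P)^{-2t}\le2^{gq\ell/8}$. For uniform samples, the $g$ sums are independent copies of $XY$. Therefore
$$\mathbb E_z\,\beta(z)^{2t}\le2^{gq\ell/8}\cdot2^{-gq\ell/4}=2^{-gq\ell/8}.$$
By Markov's inequality and $\ell\ge48$,
$$\Pr_z\big[|\beta(z)|>1/8\big]\le8^{2t}\,2^{-gq\ell/8}\le2^{3q-gq\ell/8}\le2^{-gq\ell/16}\le2^{-g\ell^2/64}.\qquad∎$$
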